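\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{A Short Convergence Proof for the Stochastic Augmented Lagrangian Method on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geiersbach, Suchan, and Welker showed that limit points of their stochastic augmented Lagrangian method are KKT points if the penalty parameter stays bounded, and that feasible limit points are asymptotic KKT points otherwise. We derive both conclusions from one scalar inequality that holds at every iteration. The proof uses no normal cones or variational inequalities and does not distinguish active from inactive constraints. We also give short proofs of the accompanying inner loop estimate and local rates. Two examples justify the corrections we make to the printed statements.
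\end{abstract}

{\small
\noindent\textbf{\textit{Keywords.}} augmented Lagrangian, stochastic optimization, Riemannian manifold, asymptotic KKT conditions

\noindent\textbf{\textit{AMS subject classifications.}} 90C15, 90C30, 65K05, 49Q10
}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\tag{P}\label{P}
\min_{u\in\cU}\ \{j(u):=\E[J(u,\xi)]\}\quad\text{s.t.}\quad h_i(u)=0\ \ (i\in\cE),\quad h_i(u)\le0\ \ (i\in\cI),
\end{equation}
where $\cU$ is a Riemannian manifold of finite or infinite dimension, $\xi$ is a random vector, and $\cE,\cI$ partition $\{1,\dots,n\}$. Such problems arise when shapes are optimized under uncertainty with bounds on volume or perimeter.

Geiersbach, Suchan, and Welker \cite{GSW} solve \eqref{P} by a safeguarded augmented Lagrangian method whose inner loop is the randomly stopped stochastic gradient method of \cite{GL,GLZ}. Their main convergence result, \cite[Theorem 2.2]{GSW}, needs no constraint qualification. On paths with bounded penalty parameters, the multipliers are bounded and all limit points are Karush--Kuhn--Tucker (KKT) points. On the other paths, feasible limit points satisfy asymptotic KKT (AKKT) conditions.

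Safeguarded methods are well understood in $\R^n$ \cite{ABMS,BM}, in Banach spaces \cite{KS,KSW}, and on finite-dimensional manifolds \cite{ACFH,LB,YS}. The proof in \cite{GSW} joins two arguments from the Banach space theory. For bounded penalties, it uses the projection theorem and normal cones to obtain an approximate variational inequality, as in \cite[Lemma 5.3]{KS}. For unbounded penalties, it follows \cite[Theorem 6.4]{KSW} and examines an auxiliary sequence in three cases, according to the signs of the constraint at the iterate and at the limit. The shortest related argument we know is that of \cite{BM}, in the recent form \cite[Lemmas 3.1 and 3.2, Theorem 3.8]{BDM}. It fixes a convergent subsequence, separates active from inactive constraints, and treats the inactive ones once for each behavior of the penalty. Its conclusion is $\max\{h_i,-\lambda_i\}\to0$ along the subsequence. When the multipliers $\lambda_i$ are unbounded, this alone does not control the products that appear in \cite{GSW,KSW}.

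We replace these arguments with one observation. If an inequality constraint has a positive multiplier and positive slack, then the multiplier update says
\[
\text{multiplier}+\text{penalty}\times\text{slack}=\text{safeguarded multiplier}.
\]
The right-hand side is bounded, so this equation bounds the multiplier and the slack at once. Complementarity follows along the whole sequence, with an explicit bound, before any limit point is chosen. Both parts of the theorem are then read off. The ingredients are classical. The equation is a coordinate of \cite[(20)]{KS}, and the bound on the multiplier occurs in one subcase of the proof of \cite[Theorem 6.4]{KSW}. Our contribution is to combine them into the single inequality \eqref{key}, which makes the remaining steps of those proofs unnecessary for \eqref{P}.

Section~\ref{sec:analysis} contains the analysis, with theorems numbered as in \cite{GSW}. The main result is Theorem~\ref{thm:main}. Its proof uses only Sections~\ref{sec:setting} and~\ref{sec:alg}, and no result from the works above. Section~\ref{sec:examples} shows that a sign in the AKKT definition of \cite{GSW} must be corrected, and that the rule given there for the length of the inner loop is insufficient when the penalty is unbounded. Section~\ref{sec:conclusion} concludes.

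\section{Convergence Analysis}\label{sec:analysis}

We first fix the setting and recall the algorithm. We then treat the inner and outer loops, independently of each other.

\subsection{Setting and Notation}\label{sec:setting}

We write $\cG$ for the metric of $\cU$, $\|\cdot\|_\cG$ for its norm, $\dd$ for the geodesic distance, and $i_u$ for the injectivity radius at $u$. Convergence and boundedness in $\cU$ refer to $\dd$. For $s\in\R$, let $s_+:=\max\{s,0\}$ and $s_-:=\max\{-s,0\}$. The standing assumptions are those of \cite{GSW}.

\begin{ass}\label{A1}
The distance $\dd$ is non-degenerate, $i(\cU):=\inf_u i_u$ is positive, and the minimizing geodesic from $u$ to a point of $\exp_u(B_{i_u}(0_u))$ stays in that set.
\end{ass}

\begin{ass}\label{A2}
(i) Each $g\in\{j,h_1,\dots,h_n\}$ is $\mathcal C^1$, has a gradient everywhere, and satisfies
\[
\|P\nabla g(\tilde u)-\nabla g(u)\|_\cG\le L_g\,\dd(u,\tilde u)\qquad\text{if }\dd(u,\tilde u)<i(\cU),
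\]
where $P$ is parallel transport along the connecting geodesic.

(ii) Each $J(\cdot,\xi)$ is $\mathcal C^1$ and has a gradient. For every $u$, the random vector $\nabla_uJ(u,\xi)$ has mean $\nabla j(u)$, and $\E[\|\nabla_uJ(u,\xi)-\nabla j(u)\|_\cG^2]\le M^2$.
\end{ass}

Let $h=(h_1,\dots,h_n)^\top$ and $\cL(u,\lambda):=j(u)+\lambda^\top h(u)$. Since $P$ is a linear isometry, Assumption~\ref{A2}(i) makes $\|\nabla_u\cL(u,\lambda)\|_\cG$ continuous in $(u,\lambda)$. It also makes each $\|\nabla h_i\|_\cG$ locally bounded, so $h$ is continuous with respect to $\dd$. Apart from the existence of gradients, these two continuity properties are all that the main theorem uses.

A point $u$ is feasible if $h(u)$ lies in the cone
\[
K:=\{y\in\R^n: y_i=0\ (i\in\cE),\ y_i\le0\ (i\in\cI)\}.
\]
Its polar is $K^\circ=\{\lambda\in\R^n:\lambda_i\ge0\ (i\in\cI)\}$. The Euclidean projection onto $K$ and the distance to $K$ are denoted by $\pi_K$ and $\dist_K$.

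\begin{definition}\label{def:kkt}
Let $\hat u$ be feasible. The pair $(\hat u,\hat\lambda)$ is a KKT point if $\hat\lambda\in K^\circ$, $\nabla_u\cL(\hat u,\hat\lambda)=0$, and $\hat\lambda_ih_i(\hat u)=0$ for all $i\in\cI$. The point $\hat u$ is an AKKT point if there are sequences $u^k\to\hat u$ and $\lambda^k$ with
\begin{equation}\label{akkt}
\lambda^k\in K^\circ,\qquad\|\nabla_u\cL(u^k,\lambda^k)\|_\cG\to0,\qquad\sum_{i\in\cI}\lambda_i^k\,h_i(u^k)_-\to0.
\end{equation}
\end{definition}

\begin{remark}
In \cite{GSW}, the first and last conditions in \eqref{akkt} are printed as membership in the dual cone $K^\oplus=-K^\circ$ and as $\pi_K(-h(u^k))^\top\lambda^k\to0$. Here $K$ should be $-K$, and this substitution gives exactly \eqref{akkt}. The result is the notion of \cite[Definition 5.2]{KSW}, on which the argument in \cite{GSW} is based. If either condition is kept as printed, the theorem is false; see Section~\ref{sec:examples}.
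\end{remark}

\subsection{The Augmented Lagrangian Method}\label{sec:alg}

Given a penalty parameter $\mu_k>0$ and a safeguarded multiplier $w^k\in\R^n$, the $k$th subproblem is to minimize
\[
f_k(u):=j(u)+\frac{\mu_k}{2}\dist_K\Big(h(u)+\frac{w^k}{\mu_k}\Big)^2-\frac{\|w^k\|_2^2}{2\mu_k}.
\]
Let $F_k(u,\xi)$ be the same expression with $J(u,\xi)$ in place of $j(u)$, and set
\begin{align*}
\Lambda^k(u)&:=w^k+\mu_k\big(h(u)-\pi_K(h(u)+w^k/\mu_k)\big),\\
H_{k+1}&:=\big\|h(u^{k+1})-\pi_K(h(u^{k+1})+w^k/\mu_k)\big\|_2 .
\end{align*}
Algorithm~\ref{alg} is the method of \cite{GSW}, run without termination. The listing there uses variant A of step~3, while the analysis of the inner loop uses variant~B. Our outer loop results cover both.

\begin{algorithm}[ht]
\caption{Stochastic augmented Lagrangian method \cite{GSW}}\label{alg}
Choose $u^1\in\cU$, $\lambda^1\in\R^n$, $\mu_1>0$, $\gamma>1$, $\tau\in(0,1)$, and a nonempty bounded set $B\subset\R^n$. For $k=1,2,\dots$:
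\begin{enumerate}
\item Choose $w^k\in B$, a step size $t_k$, an iteration limit $N_k$, and a batch size $m_k$.
\item Draw $R_k$ uniformly from $\{1,\dots,N_k\}$. With $z^{k,1}:=u^k$ and fresh independent copies $\xi^{k,\ell,s}$ of $\xi$, compute for $\ell=1,\dots,R_k$
\[
z^{k,\ell+1}:=\exp_{z^{k,\ell}}\Big(-\frac{t_k}{m_k}\sum_{s=1}^{m_k}\nabla_uF_k(z^{k,\ell},\xi^{k,\ell,s})\Big).
\]
\item Set $u^{k+1}:=z^{k,R_k+1}$ (variant A) or $u^{k+1}:=z^{k,R_k}$ (variant B).
\item Set $\lambda^{k+1}:=\Lambda^k(u^{k+1})$.
\item Set $\mu_{k+1}:=\mu_k$ if $k=1$ or $H_{k+1}\le\tau H_k$, and $\mu_{k+1}:=\gamma\mu_k$ otherwise.
\end{enumerate}
\end{algorithm}

Throughout, we write
\[
b:=\sup_{w\in B}\|w\|_2,\qquad\varepsilon_k:=\|\nabla f_k(u^{k+1})\|_\cG,\qquad E:=\Big\{\sup_k\mu_k<\infty\Big\}.
\]
We record three standard identities. The projection $\pi_K$ replaces $y_i$ by $0$ for $i\in\cE$ and by $\min\{y_i,0\}$ for $i\in\cI$, so
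\begin{equation}\label{update}
\Lambda_i^k(u)=\begin{cases}w_i^k+\mu_kh_i(u),&i\in\cE,\\ (w_i^k+\mu_kh_i(u))_+,&i\in\cI.\end{cases}
\end{equation}
Next, $f_k=j+(\|\Lambda^k\|_2^2-\|w^k\|_2^2)/(2\mu_k)$ and the derivative of $\frac12(s_+)^2$ is $s_+$. The chain rule gives
\begin{equation}\label{grad}
\nabla f_k(u)=\nabla j(u)+\sum_{i=1}^n\Lambda_i^k(u)\nabla h_i(u),\quad\text{so}\quad\varepsilon_k=\|\nabla_u\cL(u^{k+1},\lambda^{k+1})\|_\cG.
\end{equation}
Finally, the definitions of $H_{k+1}$ and $\Lambda^k$ give
\begin{equation}\label{H}
\dist_K(h(u^{k+1}))\le H_{k+1}=\|\lambda^{k+1}-w^k\|_2/\mu_k.
\end{equation}

\subsection{Convergence of the Inner Loop}\label{sec:inner}

As in \cite{GSW}, the main theorem takes $\varepsilon_k\to0$ almost surely (a.s.) as a hypothesis. This section shows how to meet it and is not used afterwards.

\begin{lemma}\label{lem:descent}
Let Assumptions~\ref{A1} and~\ref{A2}(i) hold and let $\hat B\subset\cU$ be bounded. There is a constant $C$, independent of $k$ and of the path, such that $|f_k|\le C\mu_k$ on $\hat B$ and, with $L_k=C\mu_k$,
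\begin{equation}\label{descent}
f_k(\exp_uv)\le f_k(u)+\cG(\nabla f_k(u),v)+\frac{L_k}{2}\|v\|_\cG^2\qquad\text{if }u,\exp_uv\in\hat B.
\end{equation}
\end{lemma}

\begin{proof}
Let $g\in\{j,h_1,\dots,h_n\}$ and $\tilde u=\exp_uv$. Cut curves into pieces shorter than $i(\cU)$ and apply Assumption~\ref{A2}(i) to each piece. This shows that $\|\nabla g\|_\cG$ is $L_g$-Lipschitz, and that $t\mapsto g(\exp_u(tv))$ has an $L_g\|v\|_\cG^2$-Lipschitz derivative. By the first fact, $\nabla g$ is bounded on bounded sets. Integrating along almost shortest curves, we see that $g$ is Lipschitz and bounded on $\hat B$. Since $\mu_k\ge\mu_1$ and $\|w^k\|_2\le b$, both $\Lambda^k$ and $f_k$ are $O(\mu_k)$ on $\hat B$. By the second fact,
\begin{equation}\label{taylor}
|g(\tilde u)-g(u)-\cG(\nabla g(u),v)|\le\tfrac12L_g\|v\|_\cG^2.
\end{equation}
As a function of $h$, the penalty term has the $\mu_k$-Lipschitz gradient \eqref{update}. Hence
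\[
f_k(\tilde u)-f_k(u)\le\big(j(\tilde u)-j(u)\big)+\Lambda^k(u)^\top\big(h(\tilde u)-h(u)\big)+\frac{\mu_k}{2}\|h(\tilde u)-h(u)\|_2^2.
\]
By \eqref{taylor} and \eqref{grad}, the first two terms add up to $\cG(\nabla f_k(u),v)+O(\mu_k\|v\|_\cG^2)$. The third is $O(\mu_k\|v\|_\cG^2)$ because $\dd(u,\tilde u)\le\|v\|_\cG$.
\end{proof}

Let $\cF_k$ be the $\sigma$-algebra of the history up to and including step~1 of iteration~$k$. For the analysis, we continue the recursion in step~2 up to $z^{k,N_k+1}$. Given $\cF_k$, these points are independent of $R_k$. The estimate below is that of \cite[Theorem 2.1]{GSW}, with the conditioning taken on $\cF_k$. The argument is due to \cite{GL,GLZ}; we take expectations one step at a time, as in \cite{BCN}.

\begin{theorem}\label{thm:inner}
Let Assumptions~\ref{A1} and~\ref{A2} hold and use variant B. Suppose the points $z^{k,\ell}$ lie a.s.\ in a bounded set $\hat B_k$, and put $f_k^*:=\inf_{\hat B_k}f_k$. Let $L_k>0$ be any $\cF_k$-measurable number for which \eqref{descent} holds on $\hat B_k$, and let $t_k=\alpha_k/L_k$ with $\alpha_k\in(0,2)$. Then
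\begin{equation}\label{eff}
\E[\varepsilon_k^2\mid\cF_k]\le\frac{2L_k(f_k(u^k)-f_k^*)}{(2\alpha_k-\alpha_k^2)N_k}+\frac{\alpha_kM^2}{(2-\alpha_k)m_k}.
\end{equation}
Suppose also that all $\hat B_k$ lie in one fixed bounded set, and that $\alpha_k$, $m_k$, and $\beta_k>0$ are deterministic sequences with
\begin{equation}\label{sum}
\sum_{k=1}^\infty\Big(\frac1{(2\alpha_k-\alpha_k^2)\beta_k}+\frac{\alpha_k}{(2-\alpha_k)m_k}\Big)<\infty.
\end{equation}
If $N_k\ge\beta_kL_k$ for all $k$, then $\varepsilon_k\to0$ a.s.\ on $E$. If $N_k\ge\beta_k\mu_kL_k$ for all $k$, then $\varepsilon_k\to0$ a.s.
\end{theorem}

\begin{proof}
Given the past, the batch gradient at $z^{k,\ell}$ has mean $\nabla f_k(z^{k,\ell})$ and variance at most $M^2/m_k$. Writing $\E_k:=\E[\,\cdot\mid\cF_k]$, we obtain from \eqref{descent}
\[
t_k\Big(1-\frac{\alpha_k}2\Big)\E_k\big[\|\nabla f_k(z^{k,\ell})\|_\cG^2\big]\le\E_k\big[f_k(z^{k,\ell})-f_k(z^{k,\ell+1})\big]+\frac{t_k\alpha_kM^2}{2m_k}.
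\]
Average over $\ell=1,\dots,N_k$. The expectations on the left average to $\E_k[\varepsilon_k^2]$ and those on the right telescope. This proves \eqref{eff}.

Lemma~\ref{lem:descent} gives $f_k(u^k)-f_k^*\le2C\mu_k$. By \eqref{eff} and \eqref{sum}, we have $\E[\sum_k\varepsilon_k^2/\mu_k]<\infty$ under the first rule for $N_k$, and $\E[\sum_k\varepsilon_k^2]<\infty$ under the second. The respective series is a.s.\ finite, so its terms tend to zero.
\end{proof}

\begin{remark}
In \cite{GSW}, the rule $N_k=\beta_kL_k$ is claimed to give $\varepsilon_k\to0$ also outside $E$. The proof bounds $f_k(u^k)-f_k^*$ independently of $\mu_k$, and Section~\ref{sec:examples} shows that the claim fails. The choice of variant B is also necessary for \eqref{eff}. Take $\cU=\R$, $J=-u^2/2$, $h=0$, $B=\{0\}$, $u^1=1$, $\hat B_1=[1,2]$, and $L_1=\alpha_1=N_1=m_1=1$. For variant A, \eqref{eff} would read $4\le3+M^2$ for every $M>0$.
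\end{remark}

\subsection{Convergence of the Outer Loop}\label{sec:outer}

We now prove the main theorem. Limit points are taken along a fixed path, as in the proof in \cite{GSW}. The statement there also assumes bounded iterates and Assumption~\ref{A2}(ii); neither is needed.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{A1} and~\ref{A2}(i) hold, and suppose $\varepsilon_k\to0$ a.s. Then the following statements hold almost surely.
\begin{enumerate}
\item[1)] Every feasible limit point of $\{u^k\}$ is an AKKT point.
\item[2)] On $E$, the sequence $\{\lambda^k\}$ is bounded and every limit point of $\{(u^k,\lambda^k)\}$ is a KKT point.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a path with $\varepsilon_k\to0$. On $E$, step~5 gives $H_{k+1}\le\tau H_k$ for all large $k$, so $H_k\to0$. Outside $E$, we have $\mu_k\to\infty$. Thus
\[
\delta_k:=\min\{H_{k+1},\,b/\mu_k\}\to0.
\]
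We claim that
\begin{equation}\label{key}
0\le\lambda_i^{k+1}\,h_i(u^{k+1})_-\le b\,\delta_k\qquad\text{for all }i\in\cI,\ k\ge1.
\end{equation}
If the product is not zero, both factors are positive and \eqref{update} reads
\[
\lambda_i^{k+1}+\mu_k\,h_i(u^{k+1})_-=w_i^k\le b.
\]
So the first factor is at most $b$ and the second is at most $b/\mu_k$. The second also equals $(w_i^k-\lambda_i^{k+1})/\mu_k$, which is at most $H_{k+1}$ by \eqref{H}. This proves \eqref{key}.

By \eqref{update}, \eqref{grad}, and \eqref{key}, the whole sequence $\{(u^k,\lambda^k)\}_{k\ge2}$ satisfies \eqref{akkt}, which gives 1). On $E$, \eqref{H} shows that $\|\lambda^{k+1}\|_2\le b+\mu_kH_{k+1}$ is bounded and that $\dist_K(h(u^k))\to0$. By continuity, any limit point $(\hat u,\hat\lambda)$ has $\hat u$ feasible, and the three conditions in \eqref{akkt} become the three KKT conditions in the limit. This gives 2).
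\end{proof}

The same formulas give the local rates of \cite[Theorem 2.3]{GSW}, by the error bound argument of \cite{KS}. Define
\[
r(u,\lambda):=\|\nabla_u\cL(u,\lambda)\|_\cG+\|h(u)-\pi_K(h(u)+\lambda)\|_2,\qquad r_k:=r(u^k,\lambda^k).
\]
We work on the event $\{u^k\to\hat u\}$. The corresponding event in \cite{GSW} is defined by convergence of a subsequence, but the proof there uses convergence of the whole sequence, and we adopt that reading.

\begin{theorem}\label{thm:rate}
In addition to the hypotheses of Theorem~\ref{thm:main}, suppose that a.s.\ $\varepsilon_k=o(r_k)$ and $w^k=\lambda^k$ for large $k$. Let $(\hat u,\hat\lambda)$ and $c_1,c_2>0$ satisfy
\begin{equation}\label{eb}
c_1r(u,\lambda)\le\dd(u,\hat u)+\|\lambda-\hat\lambda\|_2\le c_2r(u,\lambda)
\end{equation}
whenever $\dd(u,\hat u)$ and $r(u,\lambda)$ are small enough. Put $D_k:=\dd(u^k,\hat u)+\|\lambda^k-\hat\lambda\|_2$. Then the following statements hold a.s.\ on $\{u^k\to\hat u\}$.
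\begin{enumerate}
\item[1)] If $q\in(0,1)$ and $\mu_k\ge\hat\mu_q>c_2(1+1/q)$ for large $k$, then $D_{k+1}\le qD_k$ for large $k$.
\item[2)] If $\mu_k\to\infty$, then $D_{k+1}=o(D_k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $k$ be large and write $h_i$ for $h_i(u^{k+1})$. The $i$th coordinate of the vector in the second term of $r_{k+1}$ is $h_i$ for $i\in\cE$ and $\max\{h_i,-\lambda_i^{k+1}\}$ for $i\in\cI$. If $\lambda_i^{k+1}=\lambda_i^k+\mu_kh_i$, its modulus is at most $|h_i|=|\lambda_i^{k+1}-\lambda_i^k|/\mu_k$. Otherwise \eqref{update} gives $i\in\cI$, $\lambda_i^{k+1}=0$, and $h_i<-\lambda_i^k/\mu_k\le0$, so the coordinate vanishes. Hence $r_{k+1}\le\varepsilon_k+H_{k+1}$.

Since $\lambda^k,\lambda^{k+1}\in B$, we have $H_{k+1}\le2b/\mu_k$, and so $H_{k+1}\le2\delta_k\to0$. Thus $r_k\to0$, the bound \eqref{eb} applies, and
\[
D_{k+1}\le c_2(\varepsilon_k+H_{k+1})\le o(D_k)+\frac{c_2}{\mu_k}(D_k+D_{k+1}).
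\]
In both cases this rearranges to $D_{k+1}\le\big(\frac{c_2}{\mu_k-c_2}+o(1)\big)D_k$, which proves the claims.
\end{proof}

\section{Examples}\label{sec:examples}

In both examples, $\cU$ is a Hilbert space, $J$ does not depend on $\xi$, and $B=\{0\}$. Assumptions~\ref{A1} and~\ref{A2}(ii) therefore hold, with $i(\cU)=\infty$.

\paragraph{The sign in the AKKT conditions.}
We construct a run that satisfies all hypotheses of \cite[Theorem 2.2]{GSW}, and whose feasible limit violates each of the two conditions as printed there. That a product of multiplier and constraint violation need not tend to zero is known from the study of complementary AKKT conditions \cite{AMS}. We realize this effect with the steps of Algorithm~\ref{alg}.

Let $\cU=\R^2$, $\gamma=400$, and $\tau=1/40$. Put $\mu_1=1$ and $\mu_k=\gamma^{k-2}$ for $k\ge2$, and set
\[
u^k=(x_k,y_k)=(4^{-k},2^{-k}),\qquad a_k=e^{-y_k}\sqrt{\gamma/\mu_k},\qquad\sigma_k=\frac{3(\gamma-1)}{2^{k+1}\gamma}.
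\]
Take smooth compactly supported functions $\rho,\chi\ge0$ such that $\rho$ is supported in $(\frac12,2)$, $\rho=1$ near $1$, and $\chi(y)=e^y$ on $[-1,1]$. We minimize $J=-y$ subject to
\[
h(x,y):=\chi(y)\sum_{k\ge1}a_ke^{\sigma_k(x-x_k)}\rho(4^kx)\le0.
\]
The summands have disjoint supports and $\mathcal C^2$ norms of order $(16/20)^k$. So $h$ is a nonnegative $\mathcal C^2$ function with compact support, $h(0,0)=0$, and Assumption~\ref{A2}(i) holds. Since $h(u^\ell)^2=\gamma/\mu_\ell$ and $\nabla h(u^\ell)=h(u^\ell)(\sigma_\ell,1)$, we find
\[
\nabla f_k(u^k)=(\gamma\sigma_k,\gamma-1)\quad(k\ge1),\qquad\nabla f_k(u^{k+1})=(\sigma_{k+1},0)\quad(k\ge2).
\]
One gradient step with $t_k=2^{-k-1}/(\gamma-1)$ leads from $u^k$ to $u^{k+1}$. Also, $H_{k+1}/H_k=h(u^{k+1})/h(u^k)=1/20>\tau$ for $k\ge2$. Hence variant A with $N_k=1$ generates exactly these $u^k$ and $\mu_k$. We have $\varepsilon_k\to0$, and $u^k$ tends to the feasible point $(0,0)$.

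Near this point, $\partial_y\cL(u,\lambda)=\lambda h(u)-1$. So \emph{any} sequences with $\tilde u^k\to(0,0)$ and $\nabla_u\cL(\tilde u^k,\tilde\lambda^k)\to0$ satisfy $\tilde\lambda^kh(\tilde u^k)\to1$. As $h\ge0$, it follows that $\tilde\lambda^k\notin K^\oplus=(-\infty,0]$ for large $k$, and that $\pi_K(-h(\tilde u^k))\tilde\lambda^k\to-1$.

\paragraph{The length of the inner loop.}
We show that $N_k=\beta_kL_k$ and \eqref{sum} do not imply $\varepsilon_k\to0$ outside $E$. Let $\cU$ be the space of square-summable sequences $(u_i)_{i\ge0}$ and let $J=0$. Take a single equality constraint with
\[
h:=\sqrt{1+2\varphi},\qquad\varphi(u):=\sum_{i\ge0}s_i^2\big(1+\cos(u_i/s_i)\big),\qquad s_i:=(i+1)^{-2/3}.
\]
The gradient $\nabla\varphi(u)=(-s_i\sin(u_i/s_i))_{i\ge0}$ is bounded and $1$-Lipschitz, so Assumption~\ref{A2}(i) holds. Since $f_k=\mu_k(\frac12+\varphi)$, we may use $L_k=L\mu_k$ for any integer $L\ge1$. Choose $\mu_1=1$, $\gamma=2$, $\alpha_k=1$, $\beta_k=m_k=k^2$, and $N_k=\beta_kL_k$. Then \eqref{sum} holds.

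Each inner step acts on $\theta_i:=u_i/s_i$ by $T(\theta)=\theta+L^{-1}\sin\theta$, a homeomorphism of $[0,\pi]$. Start from $\theta_i=T^{-i}(\pi/2)$. All iterates stay in the bounded set $\{u:0\le u_i\le\pi s_i\text{ for all }i\}$. After $\ell$ steps in total, $\theta_\ell=\pi/2$ and hence $\|\nabla\varphi\|_\cG\ge s_\ell$.

Because $T(\theta)\ge\theta$, the numbers $H_k=h(u^k)\ge1$ are nonincreasing, so $H_{k+1}/H_k\to1$. Therefore $\mu_k$ doubles at every sufficiently late iteration. In either variant, $u^{k+1}$ is reached after at most $N_1+\dots+N_k\le Lk^3\mu_k$ steps. On every path, then,
\[
\varepsilon_k\ge\mu_k(1+Lk^3\mu_k)^{-2/3}\to\infty.
\]
To obtain a problem with feasible points, multiply $h$ by a smooth radial cutoff that equals one on a large ball. This does not change the run.

\section{Conclusion}\label{sec:conclusion}

The main convergence theorem of \cite{GSW}, with the sign in its AKKT definition corrected, follows from the single inequality \eqref{key}. The proof is pathwise, does not depend on the inner solver, and bounds the complementarity error at every iteration, whether or not the iterates approach feasibility. For bounded iterates, Theorem~\ref{thm:inner} supplies the hypothesis $\varepsilon_k\to0$, provided the length of the inner loop includes an extra factor $\mu_k$. Our argument relies on the constraints being finitely many scalar equations and inequalities, as in \eqref{P}. It does not replace the analysis of general convex constraint sets in \cite{KS}.

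\end{document}
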